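# Asymptotic Calibration of Generalized Posteriors Using Nested Composite Partial Likelihoods of Growing Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Composite partial likelihoods eliminate nuisance parameters using small groups of subjects, as in the pairwise likelihood behind the GS4Cox sampler of Tamano and Tomo. However, their posteriors are generally inefficient and miscalibrated, and the repair used in GS4Cox requires the full partial likelihood. We study groups of size $k$ for *nested* partial likelihoods. This class includes Cox's partial likelihood, permutation conditional likelihoods, and the likelihoods of ranks and geometric graphs. For i.i.d. observations and a finite-dimensional parameter in a smooth model, we prove three results. (i) The information per subject is nondecreasing in $k$. (ii) With an explicit learning rate, credible intervals of fixed order are asymptotically conservative. (iii) If $k\to\infty$, however slowly, the composite posterior and the full partial likelihood posterior have the same correctly calibrated normal limit. This holds at almost every parameter value, and at every value where the limiting information attains the semiparametric bound. Results (ii) and (iii) require nonsingular information and an identifiability condition at one fixed order. The exceptional null set cannot be removed. For Cox's model with logistic ties, we obtain efficiency of the exact partial likelihood and its growing-order composites at every parameter value. Here the baseline and the conditionally independent censoring are arbitrary, and we assume only square-integrable covariates and nonsingular information.

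## 1 Introduction

Survival data are routinely analyzed through the partial likelihood of Cox (1972), because it does not involve the baseline hazard. Cox (1975) defined partial likelihood for arbitrary models, and his definition also covers marginal and conditional likelihoods. Its large-sample theory, however, rests on conditions that must be verified model by model. This is difficult when the likelihood is a sum over exponentially many configurations, as with tied failures, permutations or latent positions.

General Bayesian updating (Bissiri et al., 2016) permits a simpler loss to replace such a likelihood. Tamano and Tomo (2025) used the product of the partial likelihoods of all pairs of subjects. This product has logistic form, which leads to their Gibbs sampler GS4Cox. The resulting posterior has neither the center nor the covariance of the partial likelihood posterior. They therefore transform the draws by an affine map computed from the full partial likelihood. This raises a general question: can small groups of subjects recover the full partial likelihood posterior without any such correction?

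In this study, we answer the question under one structural assumption. We call a family of partial likelihoods *nested* if dividing the partial likelihood of a sample by those of disjoint subsamples leaves another partial likelihood. The observations are i.i.d., the parameter of interest is finite-dimensional, and the true law lies on a smooth parametric submodel. First, we show that the information per subject increases with the group size $k$ to a limit $J_\infty$. Second, assuming nonsingular information and an identifiability condition at order $k$, we show that an explicit learning rate gives asymptotically conservative credible intervals.

Our main result, Theorem 3.5, concerns $k\to\infty$ and needs these two assumptions at a single fixed order. It gives one Bernstein–von Mises limit, with correct frequentist covariance, for slowly growing orders and for the full partial likelihood. It holds at almost every parameter value, and wherever $J_\infty$ attains the semiparametric bound. We assume no Lindeberg condition and no convergence of the observed information. Finally, we show that estimating functions of pairs can certify efficiency. For Cox's model with logistic ties, square-integrable covariates and nonsingular information, this removes the exceptional set and covers arbitrary baselines.

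Section 2 reviews earlier work, and Section 3 develops the general theory. Section 4 treats Cox regression, and Section 5 treats two other classes of models. Section 6 discusses the limitations. The proofs are in Appendix B.

## 2 Related Work

This section recalls the theory of partial likelihood, its composite versions in Cox regression, and methods for calibrating composite posteriors.

### 2.1 Large-Sample Theory of Partial Likelihood

Wong (1986) developed a general theory under conditions on the accumulated information and on derivatives of the log-partial likelihood. Jacod (1990) showed that regularity of a model is inherited by its partial likelihoods. Our Lemma B.1 is a finite-step version of that principle.

For the Cox model with a continuous baseline, asymptotic normality is due to Tsiatis (1981) and Andersen and Gill (1982), and efficiency to Begun et al. (1983). Miller (2021) proved asymptotic normality of the partial likelihood posterior. Baer (2026) derived the efficient score in the presence of ties. He also proved efficiency of Cox's exact estimator when the failure distribution has finitely many atoms, under further technical conditions. Efficiency of ranks in particular model classes was studied by Bickel and Ritov (1997), Hoff et al. (2014), and Hoff and Basu (2026).

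### 2.2 Composite Partial Likelihood in Cox Regression Models

Let subject $i$ have observed time $T_i$, event indicator $\delta_i$ and covariate $X_i$, and put $R(t)=\{j:T_j\ge t\}$. Tamano and Tomo (2025) use

$$
L_{\rm CPL}(\beta)=\prod_{i}\prod_{j\in R(T_i)\setminus\{i\}}p_{ij}(\beta)^{\delta_i},
\qquad p_{ij}(\beta)=\operatorname{expit}\{(X_i-X_j)^\top\beta\}.
$$

Its score has mean zero at the true value because the two orderings of a pair cancel. A weighted form of this cancellation drives our efficiency proof.

The closest result on larger groups is due to Zeng et al. (2024), who average the Cox log-partial likelihood over mini-batches of fixed size. With bounded covariates and a finite horizon, they prove asymptotic normality of the maximizer. They also show that the curvature increases when the batch size doubles and that the asymptotic variance approaches the information bound. We treat arbitrary nested families, orders that grow with $n$, and posterior distributions.

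### 2.3 Calibration of Composite Posteriors

Composite posteriors are usually corrected with an estimated sandwich matrix. The correction can act on the magnitude of the loss (Pauli et al., 2011), on its curvature (Ribatet et al., 2012), or on the draws (Shaby, 2014). For general composite likelihoods, larger components need not improve efficiency (Xu et al., 2016).

Our proofs use Hoeffding's (1963) representation of a $U$-statistic as an average over partitions. They also use his variance inequality, as in proofs of monotonicity of Fisher information (Madiman and Barron, 2007). Regularity of limit experiments outside a null set of parameters is a theme going back to Le Cam (1973).

## 3 Proposed Method

This section has four parts: (i) nested partial likelihoods, (ii) their composites of order $k$, (iii) the posterior limits, and (iv) a pairwise criterion for efficiency.

### 3.1 Nested Partial Likelihoods

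Let $\mathcal D_1,\mathcal D_2,\dots$ be i.i.d. with law $P_0\in\mathcal P$. The members of $\mathcal P$ are mutually absolutely continuous; in a larger model, we keep those equivalent to $P_0$. Each member has a parameter $\beta$ in an open set $\mathcal B\subset\mathbb R^p$, and may have an arbitrary nuisance parameter. The true value is $\beta_0$. Unmarked expectations are under $P_0$.

Following Cox (1975), a positive function $L(\beta)=\prod_{l=1}^N L^{(l)}(\beta)$ of a finite sample is a *partial likelihood* if there are $\sigma$-fields

$$
\mathcal F_1\subset\mathcal G_1\subset\cdots\subset\mathcal F_N\subset\mathcal G_N
$$

such that $L^{(l)}(\beta)$ is a conditional density of $\mathcal G_l$ given $\mathcal F_l$, free of the nuisance parameter. Precisely, let $P\in\mathcal P$ have parameter $\beta$, and let $\beta'\in\mathcal B$. We require that $L^{(l)}(\beta')/L^{(l)}(\beta)$ be $\mathcal G_l$-measurable, with conditional mean one given $\mathcal F_l$ under $P$. If $P'\in\mathcal P$ has parameter $\beta'$ and $\Lambda$ is the sample likelihood ratio of $P'$ to $P$, we also require

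$$
\frac{L^{(l)}(\beta')}{L^{(l)}(\beta)}=\frac{\mathbb E_P[\Lambda\mid\mathcal G_l]}{\mathbb E_P[\Lambda\mid\mathcal F_l]}. \tag{1}
$$

Suppose that a partial likelihood $L_k$, symmetric in the observations, is given for each sample size $k$. For a set $S$ of $k$ subjects, $L_S$ denotes $L_k$ evaluated on those subjects.

**Definition 3.1 (Nested family).** The family $(L_k)$ is *nested* if $L_S/(L_{S_1}\cdots L_{S_d})$ is a partial likelihood for the sample $S$ whenever $S_1,\dots,S_d$ are disjoint subsets of $S$.

In the Cox model, for a partition of $S$, this quotient is the partial likelihood for which subsample supplies each failure. Define

$$
\psi_k=\nabla\log L_k(\beta_0),\qquad J_k=k^{-1}\operatorname{Var}(\psi_k),\qquad
\varphi_k(\mathcal D_1)=\mathbb E[\psi_k\mid\mathcal D_1],\qquad K_k=\operatorname{Var}(\varphi_k).
$$

We write $J_k(P)$ when $P$ replaces $P_0$. A *regular submodel* is a smooth parametric family $(Q_\beta)\subset\mathcal P$ with continuous Fisher information $I_Q(\beta)$.

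The regularity conditions are stated formally in Section B.1. Condition (RC1) says that $P_0$ lies on a regular submodel. Condition (RC2) says that $(L_k)$ is nested and continuously differentiable. Condition (RC3) says that the prior has a finite mean and a density that is positive and continuous at $\beta_0$.

**Proposition 3.2 (Monotonicity of the information per subject).** *Suppose (RC1) and (RC2). For every regular submodel through $P_0$, with score $s$ at $\beta_0$,*

$$
K_k\preceq J_k\preceq J_{k+1}\preceq I_Q(\beta_0).
$$

*Moreover, $\varphi_k$ converges in $L^2(P_0)$ to a limit $\varphi_\infty$, and*

$$
J_\infty:=\lim_kJ_k=\lim_kK_k=\mathbb E[\varphi_\infty\varphi_\infty^\top]=\mathbb E[\varphi_\infty s^\top]. \tag{2}
$$

Proposition 3.2 shows that the two matrices in the sandwich formula have the same limit. We call the family *efficient at $P_0$* if

$$
\inf_Q\operatorname{tr}I_Q(\beta_0)=\operatorname{tr}J_\infty,
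$$

where the infimum is over regular submodels through $P_0$. By (2), $\mathbb E\|s-\varphi_\infty\|^2=\operatorname{tr}\{I_Q(\beta_0)-J_\infty\}$. In the efficient case, $\varphi_\infty$ is therefore a limit of submodel scores and is orthogonal to their differences. Thus it is the efficient score, and $J_\infty$ is the semiparametric information.

### 3.2 Composite Partial Likelihood of Order $k$

Let $m=m_n$ and $k=k_n$ satisfy $mk\le n$ and $mk/n\to1$. A *design of order $k$* assigns, for each $n$, nonrandom probabilities $w_n(\mathbf S)$ to the families $\mathbf S=(S_1,\dots,S_m)$ of disjoint $k$-subsets of $\{1,\dots,n\}$. Its log-composite partial likelihood and generalized posterior are

$$
\ell_n(\beta)=\sum_{\mathbf S}w_n(\mathbf S)\sum_{b=1}^m\log L_{S_b}(\beta),
\qquad \Pi_n(d\beta)\propto e^{\ell_n(\beta)}\pi(\beta)\,d\beta. \tag{3}
$$

We denote the posterior mean by $\hat\beta_n$. The *complete design* has uniform weights and $m=\lfloor n/k\rfloor$, so that

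$$
\ell_n(\beta)=\eta_{n,k}\sum_{|S|=k}\log L_S(\beta),\qquad \eta_{n,k}=\lfloor n/k\rfloor\binom nk^{-1}. \tag{4}
$$

Every $k=o(n)$ is allowed. So is $k=n$, which gives the full partial likelihood. A design concentrated on one family needs only $m$ evaluations of $L_k$.

Our identifiability condition concerns one fixed order. We say that order $j$ *localizes* if $J_j\succ0$ and every design of order $j$ satisfies

$$
\sup_{\beta\in\mathcal B}\Big[\ell_n(\beta)-\ell_n(\beta_0)+\sqrt n\,\min\{\|\beta-\beta_0\|,1\}\Big]=O_p(1). \tag{5}
$$

**Proposition 3.3 (Sufficient conditions for localization).** *Suppose (RC1), (RC2) and $J_j\succ0$. Order $j$ localizes in each of the following cases.*

*(a) $\mathcal B$ is convex and $\log L_j$ is concave.*

*(b) $L_j$ is the likelihood of a finite-valued statistic whose probability vector $\mathsf p(\beta)$ satisfies $\inf_{\|\beta-\beta_0\|\ge\varepsilon}\|\mathsf p(\beta)-\mathsf p(\beta_0)\|>0$ for every $\varepsilon>0$.*

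*(c) $\mathcal B$ is bounded and convex, and $\log L_j$ extends to a $C^2$ function on $\overline{\mathcal B}$ whose Hessian has an integrable supremum norm. In addition, $\Pr\{L_j(\beta)\ne L_j(\beta_0)\}>0$ for every $\beta\in\overline{\mathcal B}\setminus\{\beta_0\}$.*

### 3.3 Posterior Limits

**Theorem 3.4 (Conservative posterior at a fixed order).** *Suppose (RC1)–(RC3), and let $k$ be a fixed order that localizes. For the complete design,*

$$
\big\|\Pi_n-\mathcal N(\hat\beta_n,(nJ_k)^{-1})\big\|_{\rm TV}\overset p\to0,
\qquad
\sqrt n(\hat\beta_n-\beta_0)\overset d\to\mathcal N(0,J_k^{-1}K_kJ_k^{-1}).
$$

*Moreover, $J_k^{-1}K_kJ_k^{-1}\preceq J_k^{-1}$, with equality if and only if $\psi_k=\sum_{i\le k}\varphi_k(\mathcal D_i)$ almost surely.*

Theorem 3.4 shows that equal-tailed credible intervals for linear contrasts have at least their nominal coverage in the limit.

Next, call $P_0$ *typical* if, for some regular submodel through $P_0$, the value $\beta_0$ is a Lebesgue point of $\beta\mapsto\operatorname{tr}J_\infty(Q_\beta)$. This function is locally bounded and lower semicontinuous (Section B.3). Hence, along every regular submodel, $Q_\beta$ is typical outside a set of $\beta$ that is both Lebesgue-null and meager. Put

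$$
\lambda_n(h)=\ell_n(\beta_0+h/\sqrt n)-\ell_n(\beta_0),
\qquad
\Delta_{n,\infty}=n^{-1/2}\sum_{i=1}^n\varphi_\infty(\mathcal D_i).
$$

**Theorem 3.5 (Bernstein–von Mises theorem for growing orders).** *Suppose (RC1) and (RC2). Suppose that $P_0$ is typical, or that the family is efficient at $P_0$. Consider any design with $k_n\to\infty$.*

*(i) For every $c<\infty$,*

$$
\int_{\|h\|\le c}\mathbb E\Big[1\wedge\big|\lambda_n(h)-h^\top\Delta_{n,\infty}+\tfrac12h^\top J_\infty h\big|\Big]\,dh\to0.
$$

*(ii) If (RC3) holds and some fixed order localizes, then*

$$
\big\|\Pi_n-\mathcal N(\hat\beta_n,(nJ_\infty)^{-1})\big\|_{\rm TV}\overset p\to0,
\qquad
\sqrt n(\hat\beta_n-\beta_0)=J_\infty^{-1}\Delta_{n,\infty}+o_p(1)\overset d\to\mathcal N(0,J_\infty^{-1}).
$$

*In particular, the total variation distance between $\Pi_n$ and the full partial likelihood posterior tends to zero in probability.*

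*(iii) If $J_\infty\succ0$, $\mathcal B$ is convex and every $\log L_k$ is concave, then $\ell_n$ has a maximizer with probability tending to one. It satisfies the expansion given for $\hat\beta_n$ in (ii).*

Theorem 3.5 shows that no estimated learning rate, recentering or sandwich adjustment is needed asymptotically. With $k_n=n$, it is a limit theorem for the partial likelihood itself, efficient or not. Some exceptional set is unavoidable.

**Proposition 3.6 (Necessity of the exceptional set).** *There is a model satisfying (RC1)–(RC3), with a localizing order, in which the total variation distance from the full partial likelihood posterior to the set of normal laws does not tend to zero in probability.*

### 3.4 Pairwise Criterion for Efficiency

Using the $\sigma$-fields that define $L_k$, let

$$
\mathcal E_k=\bigoplus_l\big\{L^2(\mathcal G_l)\ominus L^2(\mathcal F_l)\big\}
$$

under $P_0$. A symmetric square-integrable function $g(\mathcal D_1,\mathcal D_2)\in\mathbb R^p$ is a *pairwise estimating function* if the components of $g(\mathcal D_i,\mathcal D_j)$ lie in $\mathcal E_k$ for all $k$ and all $i<j\le k$. Its projection is $\phi_g=\mathbb E[g\mid\mathcal D_1]$.

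**Proposition 3.7 (Efficiency from pairs).** *Suppose (RC1) and (RC2). For every such $g$ and every regular submodel through $P_0$ with score $s$,*

$$
\operatorname{tr}\{I_Q(\beta_0)-J_\infty\}\le\mathbb E\|s-\phi_g\|^2 .
$$

*Consequently, if $\tilde\ell$ is an $L^2(P_0)$-limit both of submodel scores and of projections $\phi_g$, then the family is efficient at $P_0$ and $\varphi_\infty=\tilde\ell$.*

Proposition 3.7 allows efficiency to be established by a calculation with two subjects.

## 4 Application to Cox Regression Models

We use the original model of Cox (1972). It has proportional hazards on the continuous part of the baseline and proportional hazard odds at its atoms. The baseline may have infinitely many atoms and a singular part. Censoring is arbitrary, subject to conditional independence given $X$. Appendix A gives the details.

With $F(t)=\{i:T_i=t,\ \delta_i=1\}$, the exact partial likelihood is

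$$
L_k(\beta)=\prod_{t:F(t)\neq\emptyset}
\frac{\exp\big(\beta^\top\sum_{i\in F(t)}X_i\big)}
{\sum_{F\subset R(t),\,|F|=|F(t)|}\exp\big(\beta^\top\sum_{i\in F}X_i\big)},\qquad\beta\in\mathbb R^p. \tag{6}
$$

Let $\tilde\ell=\int\{X-e(t)\}\,dM(t)$ and $\tilde I=\operatorname{Var}(\tilde\ell)$. Here $M$ is the counting-process martingale and $e(t)$ is the weighted covariate mean, both defined in Appendix A. This is the efficient score of Begun et al. (1983) and Baer (2026).

### 4.1 Results

**Theorem 4.1 (Efficiency in the Cox model with ties).** *In the model of Appendix A, suppose that $\mathbb E\|X\|^2<\infty$ and $\tilde I\succ0$. Then (RC1) and (RC2) hold for (6), every order $k\ge2$ localizes, and the family is efficient with $\varphi_\infty=\tilde\ell$.*

*Hence, under (RC3), Theorem 3.4 holds for every $k\ge2$, and all conclusions of Theorem 3.5 hold with $J_\infty=\tilde I$. There are no exceptional parameter values.*

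The case $k_n=n$ shows that Cox's exact estimator is efficient. It removes the restriction to finitely many atoms in Baer (2026). It requires no exponential moments of $X$ and no truncation of follow-up.

**Remark 4.1 (Relation to GS4Cox).** Without tied failures, $\prod_{|S|=2}L_S=L_{\rm CPL}$. The pairwise posterior with learning rate $\eta_{n,2}\sim1/n$ is therefore asymptotically conservative before any affine adjustment.

If two subjects fail together, (6) gives the pair the factor $1$, whereas $L_{\rm CPL}$ gives it $p_{ij}p_{ji}$. The latter factor has score $(1-2p_{ij})(X_i-X_j)$. At $\beta_0$, its inner product with $\beta_0$ is negative unless the two linear predictors agree. Such pairs should therefore be omitted to keep the score unbiased.

### 4.2 Numerical Illustration

Take $\beta_0=0$, a continuous failure time, no censoring, and a scalar covariate with unit variance. Then $\tilde I=1$, and Section B.10 shows that

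$$
J_k=1-\frac1k\sum_{i=1}^k\frac1i,\qquad
K_k=\sum_{i,j=1}^{k-1}\frac1{(i+1)(j+1)(i+j+1)}. \tag{7}
$$

Table 1 evaluates these formulas. The coverage approaches its nominal level from above, and the approach is slow.

**Table 1.** Limiting behavior of the complete design.

| Order $k$ | 2 | 3 | 4 | 5 | $\infty$ |
|---|---|---|---|---|---|
| $J_k$ | 0.250 | 0.389 | 0.479 | 0.543 | 1 |
| $K_k$ | 0.083 | 0.189 | 0.276 | 0.345 | 1 |
| Efficiency $J_k^2/K_k$ | 0.750 | 0.801 | 0.833 | 0.856 | 1 |
| Coverage of the 95% credible interval | 0.999 | 0.995 | 0.990 | 0.986 | 0.950 |

## 5 Application to Other Models

### 5.1 Semiparametric Odds Ratio Models

Let $\mathcal D=(Y,X)$ have law $\exp\{\beta^\top\chi(y,x)\}\mu(dy)\nu(dx)$. The function $\chi$ is known, and the $\sigma$-finite measures $\mu,\nu$ are unknown. Conditioning on the covariates and the unordered responses gives the likelihood of Kalbfleisch (1978),

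$$
L_k(\beta)=\frac{\exp\{\beta^\top\sum_i\chi(Y_i,X_i)\}}{\sum_{\sigma}\exp\{\beta^\top\sum_i\chi(Y_{\sigma(i)},X_i)\}},\qquad\beta\in\mathbb R^p,
$$

where $\sigma$ ranges over permutations. Liang and Qin (2000) used its pairwise composite. See also Chen et al. (2015) for the full permutation likelihood and Ning et al. (2017) for composites of fixed order.

Let $\mathcal T$ be the closure in $L^2(P_0)$ of the sums $a(y)+b(x)$ of bounded functions. Let $\tilde\ell$ be the residual of $\chi$ after projection onto $\mathcal T$.

**Corollary 5.1 (Efficiency of permutation likelihoods).** *Suppose that $\mathbb Ee^{\varepsilon\|\chi\|}<\infty$ for some $\varepsilon>0$, that $\operatorname{Var}(\tilde\ell)\succ0$, and that (RC3) holds. Then the family is efficient with $\varphi_\infty=\tilde\ell$. Theorem 3.4 holds for every $k\ge2$, and all conclusions of Theorem 3.5 hold.*

### 5.2 Ranks and Geometric Graphs

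Let the $\mathcal D_i$ be latent variables from a regular parametric model $(Q_\beta)_{\beta\in\mathcal B}$. We observe only $\mathsf R(\mathcal D_i,\mathcal D_j)$ for $i\ne j$, where $\mathsf R$ is a known measurable function with finitely many values. Let $L_k$ be the probability of the observed array on $k$ subjects.

Coordinatewise comparisons give the rank likelihood of a copula model. The choice $\mathsf R(x,y)=\mathbf 1\{\|x-y\|\le1\}$ gives the likelihood of a dense random geometric graph.

**Corollary 5.2 (Posterior limit for relational data).** *Let $\mathcal B_0$ be the set of $\beta_0$ at which (RC3) holds and some order $j$ satisfies both $J_j\succ0$ and condition (b) of Proposition 3.3. Then the conclusions of Theorem 3.5(i)–(ii) hold for Lebesgue-almost every $\beta_0\in\mathcal B_0$.*

No smoothness of $\mathsf R$ and no formula for $L_n$ is required.

## 6 Discussion

We placed the pairwise likelihood of GS4Cox at the bottom of a hierarchy whose top is the full partial likelihood. Nesting makes the squared distance between the scores at two levels equal to a difference of informations. These informations, taken per subject, are monotone and bounded, so a large fixed level approximates all higher levels at once. Under the assumptions of Theorem 3.5, this gives both asymptotic normality of the full partial likelihood posterior and its recovery from slowly growing groups.

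The results have several limits. The dimension $p$ is fixed and the model is correctly specified. We give no general rate in $k$, and Table 1 shows that small orders can be quite conservative, so a sandwich adjustment remains useful there. We do not construct a conjugate Gibbs sampler for $k>2$. Theorem 4.1 concerns Cox's logistic treatment of ties. It does not cover the Breslow or Efron approximations, or the complementary log-log model obtained by rounding continuous times.

## Appendix A. Data-Generating Process under the Cox Model with Ties

Fix $\tau<\infty$. The baseline is a Borel measure $A$ on $(0,\tau)$ that is finite on $(0,t]$ for each $t<\tau$. Its total mass may be infinite, so an unbounded time axis is covered by a monotone change of time. Write $\Delta A(t)=A(\{t\})$, and let $A^c$ be the continuous part.

Put $r(x)=\exp(\beta_0^\top x)$. Given $X=x$, the failure time $T^*\in(0,\tau)\cup\{\infty\}$ has hazard measure and survival function

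$$
H_x(dt)=\frac{r(x)A(dt)}{1+r(x)\Delta A(t)},\qquad
\bar F_x(t)=e^{-r(x)A^c((0,t])}\prod_{u\le t}\{1+r(x)\Delta A(u)\}^{-1}.
$$

Consequently,

$$
\Pr(T^*\in dt\mid X=x)=r(x)\bar F_x(t)A(dt). \tag{8}
$$

The censoring time $C^*\in(0,\tau]$ is conditionally independent of $T^*$ given $X$. We observe $\mathcal D=(T,\delta,X)$, where $T=\min(T^*,C^*)$ and $\delta=\mathbf 1\{T^*\le C^*\}$.

Let $N(t)=\delta\mathbf 1\{T\le t\}$, $Y(t)=\mathbf 1\{T\ge t\}$ and $dM=dN-Y\,dH_X$. Given $X$, the martingale $M$ has predictable variation $\int Y(1-\Delta H_X)\,dH_X$ (Fleming and Harrington, 1991, Section 2.6). Define

$$
y(t\mid x)=\Pr(T\ge t\mid X=x),\qquad
\kappa(t,x)=\frac{y(t\mid x)r(x)}{\{1+r(x)\Delta A(t)\}^2},\qquad
\rho(dt,dx)=\kappa(t,x)A(dt)P_X(dx).
$$

The $x$-marginal of $\rho$ is at most the covariate law $P_X$, and

$$
\mathbb E\Big\|\int b(t,X)\,dM(t)\Big\|^2=\int\|b\|^2\,d\rho,\qquad b\in L^2(\rho). \tag{9}
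$$

Finally, $e(t)$ is the conditional mean of $x$ given $t$ under $\rho$.

## Appendix B. Omitted Proofs

### B.1 Regularity Conditions

A *regular submodel* is a family $(Q_\beta)\subset\mathcal P$, indexed by an open subset of $\mathcal B$, in which $Q_\beta$ has parameter $\beta$. Its densities $q_\beta$ are positive and continuously differentiable in $\beta$ at every sample point. Its Fisher information $I_Q(\beta)$ is finite and continuous. The map $\beta\mapsto\sqrt{q_\beta}$ is then continuously differentiable in $L^2$ (Bickel et al., 1993, Proposition 2.1.1). In particular, the submodel is differentiable in quadratic mean (DQM).

- **(RC1)** $P_0=Q_{\beta_0}$ for at least one regular submodel.
- **(RC2)** The family $(L_k)$ is nested, and each $L_k$ is continuously differentiable in $\beta$ at every sample point.
- **(RC3)** The prior is a probability measure on $\mathcal B$ with a finite mean. Its Lebesgue density $\pi$ is continuous and positive at $\beta_0$.

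We use four standard facts.

**(F1)** Consider $m$ i.i.d. observations from a DQM family with score $s$ and information $I$. If $h_m\to h$, the log-likelihood ratio at displacement $h_m/\sqrt m$ equals $m^{-1/2}\sum_ih^\top s_i-h^\top Ih/2+o_p(1)$ (van der Vaart, 1998, Theorem 7.2).

**(F2)** The restriction of a DQM family to a sub-$\sigma$-field is DQM. Its score is the conditional expectation of the original score (Le Cam and Yang, 1988; Bickel et al., 1993, Appendix A.5).

**(F3)** Let $g$ be a centered, symmetric, square-integrable kernel of order $j$, and put $\phi=\mathbb E[g\mid\mathcal D_1]$. Its average $U$ over the $j$-subsets of $k$ observations satisfies $\operatorname{Var}U\preceq(j/k)\operatorname{Var}g$. For fixed $g$, also $\mathbb E\|U-(j/k)\sum_i\phi(\mathcal D_i)\|^2=O(k^{-2})$ (Hoeffding, 1948).

**(F4)** Suppose that random concave functions converge in probability to a finite nonrandom concave function at each point of a dense set. Then they converge in probability uniformly on compact sets. This follows from Rockafellar (1970, Theorem 10.8) by taking subsequences, as in Andersen and Gill (1982, Appendix II).

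### B.2 Scores of Partial Likelihoods

**Lemma B.1 (The partial score is a projection).** *Let $L$ be a continuously differentiable partial likelihood for a sample $S$. Let $s$ be the score of a regular submodel through $P_0$. Put $s_S=\sum_{i\in S}s(\mathcal D_i)$, $\psi=\nabla\log L(\beta_0)$ and $Z_\gamma=L(\beta_0+\gamma)/L(\beta_0)$. Then $\mathbb EZ_\gamma=1$ whenever $\beta_0+\gamma\in\mathcal B$, and*

$$
\psi=\sum_l\big\{\mathbb E[s_S\mid\mathcal G_l]-\mathbb E[s_S\mid\mathcal F_l]\big\},
\qquad
\mathbb E\big(\sqrt{Z_\gamma}-1-\tfrac12\gamma^\top\psi\big)^2=o(\|\gamma\|^2).
$$

*In particular, $\mathbb E\psi=0$ and $\operatorname{Var}\psi=\mathbb E[\psi s_S^\top]\preceq|S|\,I_Q(\beta_0)$.*

*Proof.* List the $\sigma$-fields in increasing order as $\mathcal H_1\subset\cdots\subset\mathcal H_{2N}$. Each factor of $Z_\gamma$ has conditional mean one. Hence $\mathbb EZ_\gamma=1$, and $\mathbb E[Z_\gamma\mid\mathcal H_i]$ is the product of the first $\lfloor i/2\rfloor$ factors.

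Let $\Lambda_{\gamma,i}$ be the likelihood ratio of $Q_{\beta_0+\gamma}$ to $P_0$ on $\mathcal H_i$. By (F2),

$$
\sqrt{\Lambda_{\gamma,i}}=1+\tfrac12\gamma^\top\mathbb E[s_S\mid\mathcal H_i]+o_{L^2}(\|\gamma\|).
$$

Substituting in (1) gives $\sqrt{Z_\gamma}=1+\gamma^\top\psi^*/2+o_p(\|\gamma\|)$, where $\psi^*$ is the sum in the statement. Pointwise differentiability gives $\psi=\psi^*$ almost surely. To obtain the expansion in $L^2$, it remains to show that $(\sqrt{Z_\gamma}-1)^2/\|\gamma\|^2$ is uniformly integrable along every sequence $\gamma\to0$.

Put $V_\gamma=\sum_i(\sqrt{\Lambda_{\gamma,i}}-1)^2$. Then $V_\gamma/\|\gamma\|^2$ is uniformly integrable along such sequences. Let $\Omega_\gamma$ be the event that some $\Lambda_{\gamma,i}$ lies outside $[1/2,2]$. Its probability tends to zero. Outside $\Omega_\gamma$, (1) gives $(\sqrt{Z_\gamma}-1)^2\le CV_\gamma$, where constants depend only on $N$.

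On $\Omega_\gamma$, the variable $V_\gamma$ is bounded away from zero. The event that $i$ is the first index with $\Lambda_{\gamma,i}\notin[1/2,2]$ belongs to $\mathcal H_i$. On that event,

$$
1+\mathbb E[Z_\gamma\mid\mathcal H_i]\le1+4^N(1+\Lambda_{\gamma,i})\le C'V_\gamma .
$$

Summing over $i$ gives $\mathbb E[(1+Z_\gamma)\mathbf 1_{\Omega_\gamma}]\le C'\mathbb E[V_\gamma\mathbf 1_{\Omega_\gamma}]=o(\|\gamma\|^2)$. This proves uniform integrability. The last assertions hold because $\psi$ is an orthogonal projection of $s_S$ onto a space of centered variables. ∎

### B.3 Proof of Proposition 3.2

Write $\psi_S=\nabla\log L_S(\beta_0)$. Apply Lemma B.1 to $L_S$, to each $L_{S_b}$, and to their quotient. By independence,

$$
\operatorname{Var}\Big(\psi_S-\sum_b\psi_{S_b}\Big)
=\mathbb E\Big[\Big(\psi_S-\sum_b\psi_{S_b}\Big)s_S^\top\Big]
=|S|J_{|S|}-\sum_b|S_b|J_{|S_b|}. \tag{10}
$$

Taking a single subset $S'\subset S$ of size $j$ gives $\operatorname{Cov}(v^\top\psi_S,v^\top\psi_{S'})=j\,v^\top J_jv$ for every vector $v$.

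For $j\le k$, let $\bar\psi_{k,j}$ be $k/j$ times the average of $\psi_{S'}$ over the $j$-subsets of $\{1,\dots,k\}$. The covariance of $v^\top\bar\psi_{k,j}$ with $v^\top\psi_k$ is $k\,v^\top J_jv$. By (F3), its variance is at most the same quantity. Hence

$$
0\preceq\operatorname{Var}(\psi_k-\bar\psi_{k,j})\preceq k(J_k-J_j). \tag{11}
$$

Thus $J_k$ is nondecreasing. It is bounded by $I_Q(\beta_0)$ by Lemma B.1, so it converges.

The orthogonal projections of $\psi_k$ and $\bar\psi_{k,j}$ onto sums of functions of single observations are $\sum_i\varphi_k(\mathcal D_i)$ and $\sum_i\varphi_j(\mathcal D_i)$. Therefore

$$
k(J_k-K_k)=\operatorname{Var}\Big(\psi_k-\sum_i\varphi_k(\mathcal D_i)\Big)\succeq0,
\qquad
\mathbb E\|\varphi_k-\varphi_j\|^2\le\operatorname{tr}(J_k-J_j). \tag{12}
$$

The sequence $\varphi_k$ is consequently Cauchy. Put $\sigma_k^2=k^{-1}\mathbb E\|\psi_k-\sum_i\varphi_\infty(\mathcal D_i)\|^2$. For fixed $j$, (11) and (F3) give

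$$
\limsup_k\sigma_k\le\{\operatorname{tr}(J_\infty-J_j)\}^{1/2}+\|\varphi_j-\varphi_\infty\|_{L^2}.
$$

Letting $j\to\infty$ shows that $\sigma_k\to0$. Hence $J_\infty=\operatorname{Var}\varphi_\infty=\lim_kK_k$. Symmetry gives $\mathbb E[\varphi_ks^\top]=k^{-1}\mathbb E[\psi_ks_{\{1,\dots,k\}}^\top]=J_k$, which completes (2). ∎

These arguments apply at every point of a regular submodel. By Fatou's lemma, $\beta\mapsto\operatorname{tr}J_j(Q_\beta)$ is lower semicontinuous. Its supremum over $j$, namely $\operatorname{tr}J_\infty(Q_\beta)$, is therefore lower semicontinuous and bounded by $\operatorname{tr}I_Q(\beta)$. Almost every point is a Lebesgue point of this function, and its discontinuities form a meager set.

### B.4 Proof of Proposition 3.3

We first expand the likelihood at a fixed order. Write $\Delta_n=n^{-1/2}\nabla\ell_n(\beta_0)$. For any design of order $j$, Jensen's inequality and independence of disjoint blocks give

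$$
\|\Delta_n-\Delta_{n,\infty}\|_{L^2}\le\sigma_j+\{(1-mj/n)\operatorname{tr}J_\infty\}^{1/2}. \tag{13}
$$

**Lemma B.2 (Expansion at a fixed order).** *Suppose (RC1) and (RC2). For every design of fixed order $j$ and every $h$,*

$$
\lambda_n(h)=h^\top\Delta_n-\tfrac12h^\top J_jh+o_p(1),
$$

*and $e^{\lambda_n(h)}$ is uniformly integrable.*

*Proof.* Let $\lambda_{\mathbf S}$ and $\Delta_{\mathbf S}$ be the quantities for a single family $\mathbf S$. By Lemma B.1, the measures $Z_\gamma\,dP_0^j$ form a DQM family of probability measures with information $jJ_j$. Since $mj/n\to1$, (F1) gives

$$
\mathcal R_{\mathbf S}:=\lambda_{\mathbf S}(h)-h^\top\Delta_{\mathbf S}+\tfrac12h^\top J_jh\overset p\to0.
$$

To average over $\mathbf S$, we need convergence in mean on an event common to all families.

Let $\Lambda_n(h)$ be the likelihood ratio of $Q^n_{\beta_0+h/\sqrt n}$ to $P_0^n$ along a regular submodel. The mean-one property, applied under each of these two laws, gives

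$$
\mathbb Ee^{\lambda_{\mathbf S}(h)}=1,\qquad \mathbb E[\Lambda_n(h)e^{-\lambda_{\mathbf S}(h)}]=1.
$$

Markov's inequality then yields, for $\zeta,x>0$,

$$
\Pr\{|\lambda_{\mathbf S}(h)|>x,\ \Lambda_n(h)\ge\zeta\}\le(1+\zeta^{-1})e^{-x}.
$$

Also $\Delta_{\mathbf S}$ is bounded in $L^2$. Hence $\mathbb E[|\mathcal R_{\mathbf S}|\mathbf 1\{\Lambda_n(h)\ge\zeta\}]\to0$. By exchangeability, this expectation does not depend on $\mathbf S$, so the same convergence holds for the weighted average of the remainders. By (F1), $\limsup_n\Pr\{\Lambda_n(h)<\zeta\}\to0$ as $\zeta\downarrow0$. This proves the expansion.

The variable $e^{\lambda_{\mathbf S}(h)}$ has mean one and converges in law to a lognormal variable of mean one. It is therefore uniformly integrable. Jensen's inequality gives $e^{\lambda_n(h)}\le\sum_{\mathbf S}w_n(\mathbf S)e^{\lambda_{\mathbf S}(h)}$, and convex combinations preserve uniform integrability. ∎

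*Proof of Proposition 3.3.* (a) By (F4), the expansion in Lemma B.2 is uniform on compact sets. For large $c$, with probability arbitrarily close to one for large $n$, we have $\lambda_n(h)\le-c$ on $\|h\|=c$. Concavity and $\lambda_n(0)=0$ then give $\lambda_n(h)\le-\|h\|$ for $\|h\|\ge c$. Inside the ball, $\lambda_n(h)\le c\|\Delta_n\|$. This proves (5).

(b) Let $\mathsf p_a=\mathsf p_a(\beta_0)$, discarding values of probability zero. Let $\hat{\mathsf p}_a$ be the weighted frequency of the value $a$ among the blocks. Jensen's inequality gives $\mathbb E\|\hat{\mathsf p}-\mathsf p\|^2\le1/m$. Put $\mathsf d(\beta)^2=\sum_a(\sqrt{\mathsf p_a(\beta)}-\sqrt{\mathsf p_a})^2$. Since $\log x\le2(\sqrt x-1)$,

$$
\ell_n(\beta)-\ell_n(\beta_0)\le2m\sum_a\hat{\mathsf p}_a\Big(\sqrt{\mathsf p_a(\beta)/\mathsf p_a}-1\Big)
\le-m\,\mathsf d(\beta)^2+O_p(\sqrt m)\,\mathsf d(\beta),
$$

uniformly in $\beta$. Nonsingular information and separation give $\min\{\|\beta-\beta_0\|,1\}\le C\mathsf d(\beta)$. Maximizing the resulting quadratic in $\sqrt m\,\mathsf d(\beta)$ proves (5).

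(c) The law of large numbers in $C(\overline{\mathcal B})$ gives convergence in mean, in supremum norm, of the block averages of $\log\{L_j(\beta)/L_j(\beta_0)\}$ and of its Hessian. Averaging over $\mathbf S$ preserves this convergence. Comparing Taylor's formula with Lemma B.2 shows that the expected Hessian at $\beta_0$ is $-jJ_j$.

Thus, with probability tending to one, $\lambda_n(h)\le h^\top\Delta_n-c_1\|h\|^2$ whenever $\beta_0+h/\sqrt n$ is in a fixed small ball, where $c_1>0$. Outside that ball, the expected log-ratio is continuous and strictly negative. Indeed, the ratio has mean at most one, by Fatou's lemma at the boundary, and $\log x<x-1$ for $x\ne1$. By compactness, $\ell_n(\beta)-\ell_n(\beta_0)\le-c_2n$ there with probability tending to one, where $c_2>0$. These bounds prove (5). ∎

### B.5 Proof of Theorem 3.5(i)

For a function $f$, write $\operatorname{av}_\varrho f$ for its average over the ball of radius $\varrho$ about $\beta_0$. Either hypothesis gives a constant $C$ with the following property. For every $\varepsilon\in(0,1)$, there is a regular submodel through $P_0$ such that

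$$
\operatorname{tr}I_Q(\beta_0)\le C,\qquad
\limsup_{\varrho\downarrow0}\operatorname{av}_\varrho\operatorname{tr}J_\infty(Q_\cdot)\le\operatorname{tr}J_\infty+\varepsilon. \tag{14}
$$

In the typical case, one submodel serves for all $\varepsilon$. In the efficient case, choose $Q$ with $\operatorname{tr}I_Q(\beta_0)\le\operatorname{tr}J_\infty+\varepsilon$, and use $J_\infty(Q_\beta)\preceq I_Q(\beta)$ and continuity of $I_Q$.

Fix $\varepsilon$ and such a submodel. Choose $j$ with $\operatorname{tr}(J_\infty-J_j)\le\varepsilon$ and $\sigma_j^2\le\varepsilon$.

*Step 1: comparison of scores.* Split each block of the design into $d=\lfloor k/j\rfloor$ disjoint blocks of size $j$, discarding the remainder. Since $k\to\infty$, we have $dj/k\to1$, so the result is a design of order $j$. Denote its quantities by $\ell_n'$, $\lambda_n'$ and $\Delta_n'$.

Put $W_n(\beta)=n^{-1/2}\nabla(\ell_n-\ell_n')(\beta)$. Apply (10) under $Q_\beta$. Independence of the blocks and Jensen's inequality give

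$$
\mathbb E_{Q_\beta}\|W_n(\beta)\|^2
\le\frac mn\operatorname{tr}\{kJ_k(Q_\beta)-djJ_j(Q_\beta)\}
\le f_n(\beta),
$$

where $f_n(\beta)=\operatorname{tr}J_\infty(Q_\beta)-(dj/k)\operatorname{tr}J_j(Q_\beta)$. By (14) and lower semicontinuity of $\operatorname{tr}J_j(Q_\beta)$,

$$
\limsup_n\ \sup_{0<\varrho\le c/\sqrt n}\operatorname{av}_\varrho f_n\le2\varepsilon. \tag{15}
$$

*Step 2: change of measure along a segment.* Fix $h$ with $\|h\|\le c$, and put $\beta_u=\beta_0+uh/\sqrt n$. Let $G_n(u)=\Lambda_n(uh)^{1/2}$ for $u\in[0,1]$, where $\Lambda_n$ is the likelihood ratio along $Q$. Then $G_n(0)=1$ and

$$
\mathbb E\int_0^1\{\partial_uG_n(u)\}^2\,du=\frac14\int_0^1h^\top I_Q(\beta_u)h\,du=O(1).
$$

By the Cauchy–Schwarz inequality, the Hölder-$1/2$ norm of $G_n$ is $O_p(1)$. Hence $G_n$ is tight in $C[0,1]$. By (F1), $\Lambda_n(uh)$ therefore converges in law in $C[0,1]$ to $\exp(u\varsigma\xi-u^2\varsigma^2/2)$. Here $\xi$ is standard normal and $\varsigma^2=h^\top I_Q(\beta_0)h\le Cc^2$.

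For $\zeta\in(0,1)$, let $\Omega_n(h)=\{\inf_{u\in[0,1]}\Lambda_n(uh)\ge\zeta\}$. We obtain

$$
\limsup_n\Pr\{\Omega_n(h)^c\}\le\alpha(\zeta):=\Pr\big\{c\sqrt C\,|\xi|+Cc^2/2\ge\log(1/\zeta)\big\}. \tag{16}
$$

The function $\alpha$ does not depend on $\varepsilon$ or $h$, and $\alpha(\zeta)\to0$ as $\zeta\downarrow0$.

*Step 3: integration of the scores.* We have $\lambda_n(h)-\lambda_n'(h)=\int_0^1h^\top W_n(\beta_u)\,du$. Consequently,

$$
\mathbb E\big[\{\lambda_n(h)-\lambda_n'(h)\}^2\mathbf 1_{\Omega_n(h)}\big]
\le\frac{c^2}\zeta\int_0^1\mathbb E\big[\Lambda_n(uh)\|W_n(\beta_u)\|^2\big]du
\le\frac{c^2}\zeta\int_0^1f_n(\beta_u)\,du.
$$

For fixed $u>0$, the average of $f_n(\beta_u)$ over $\|h\|\le c$ is $\operatorname{av}_{uc/\sqrt n}f_n$. By (15), the average of the left side over $\|h\|\le c$ has upper limit at most $2c^2\varepsilon/\zeta$.

The remainder in the theorem equals

$$
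\{\lambda_n(h)-\lambda_n'(h)\}
+\{\lambda_n'(h)-h^\top\Delta_n'+\tfrac12h^\top J_jh\}
+h^\top(\Delta_n'-\Delta_{n,\infty})
+\tfrac12h^\top(J_\infty-J_j)h.
$$

Use the preceding bound and (16) for the first term, Lemma B.2 for the second, and (13) for the third. Probabilities and truncated expectations are bounded by one, so their upper limits pass through the integral in $h$. The integral in the theorem, divided by the volume of the ball, thus has upper limit at most

$$
\alpha(\zeta)+c\sqrt{2\varepsilon/\zeta}+c\sqrt\varepsilon+c^2\varepsilon/2.
$$

Let $\varepsilon\downarrow0$ and then $\zeta\downarrow0$. ∎

### B.6 Proofs of Theorem 3.4 and Theorem 3.5(ii)–(iii)

Let $(J,\Delta_n^*)$ be $(J_k,\Delta_n)$ at a fixed order and $(J_\infty,\Delta_{n,\infty})$ at a growing order. Localization and monotonicity give $J\succ0$. Put

$$
\lambda_n^*(h)=h^\top\Delta_n^*-\tfrac12h^\top Jh.
$$

By Lemma B.1 and Jensen's inequality, $\mathbb Ee^{\lambda_n(h)}\le1$. In particular, the posterior and its mean exist almost surely.

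*Bounded regions.* At a fixed order, Lemma B.2 gives $\lambda_n(h)-\lambda_n^*(h)\to0$ in probability and uniform integrability of $e^{\lambda_n(h)}$.

At a growing order, Theorem 3.5(i) shows that every subsequence has a further subsequence along which the same convergence holds for almost every $h$. It suffices to argue along such subsequences. For these $h$, the variable $e^{\lambda_n(h)}$ converges in law to a variable of mean one, by (2). Its own mean is at most one, so it is again uniformly integrable.

In both cases, for finite $b$ and almost every $h$,

$$
\mathbb E\big[|e^{\lambda_n(h)}-e^{\lambda_n^*(h)}|\,\mathbf 1\{\|\Delta_n^*\|\le b\}\big]\to0.
$$

On $\|h\|\le c$, this expectation is at most $1+e^{bc}$. Dominated convergence and tightness of $\Delta_n^*$ give

$$
\int_{\|h\|\le c}|e^{\lambda_n(h)}-e^{\lambda_n^*(h)}|\,dh\overset p\to0. \tag{17}
$$

*Tails.* At a growing order, let $\lambda_n'$ come from splitting the blocks into blocks of a localizing order. At a fixed order, take $\lambda_n'=\lambda_n$. Nesting, Lemma B.1, independence of the blocks and Jensen's inequality give

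$$
\mathbb Ee^{\lambda_n(h)-\lambda_n'(h)}\le1 .
$$

By (5), $\lambda_n'(h)\le\Gamma_n-\min\{\|h\|,\sqrt n\}$ for all admissible $h$, where $\Gamma_n=O_p(1)$. Write $\pi_n(h)=\pi(\beta_0+h/\sqrt n)$, and interpret integrands containing $\pi_n$ as zero outside the parameter space. Then

$$
\int_{\|h\|>c}(1+\|h\|)e^{\lambda_n(h)}\pi_n(h)\,dh\le e^{\Gamma_n}V_{n,c}, \tag{18}
$$

where $V_{n,c}\ge0$ and

$$
\mathbb EV_{n,c}\le\int_{\|h\|>c}(1+\|h\|)e^{-\min\{\|h\|,\sqrt n\}}\pi_n(h)\,dh.
$$

Choose $\varrho\in(0,1)$ so that $\pi\le C_1$ on the ball of radius $\varrho$ about $\beta_0$. Because the prior has a finite mean, the last integral is at most

$$
C_1\int_{\|h\|>c}(1+\|h\|)e^{-\|h\|}\,dh+O\big(n^{(p+1)/2}e^{-\varrho\sqrt n}\big).
$$

Thus (18) tends to zero in probability as $n\to\infty$ and then $c\to\infty$. The corresponding Gaussian tail does so as well.

*Conclusion.* Combining these bounds with (17) and continuity of $\pi$ at $\beta_0$ gives

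$$
\int(1+\|h\|)\big|e^{\lambda_n(h)}\pi_n(h)-e^{\lambda_n^*(h)}\pi(\beta_0)\big|\,dh\overset p\to0.
$$

The integral of $e^{\lambda_n^*}$ is bounded below by a positive constant. After normalization, the posterior of $h$ approaches $\mathcal N(J^{-1}\Delta_n^*,J^{-1})$ in total variation, and its mean is $J^{-1}\Delta_n^*+o_p(1)$.

This proves Theorem 3.5(ii). The comparison with the full posterior follows because the same normal law approximates the design $k=n$.

For the complete design of fixed order, (F3) gives $\Delta_n=n^{-1/2}\sum_i\varphi_k(\mathcal D_i)+o_p(1)$. Together with (12), this proves Theorem 3.4.

For Theorem 3.5(iii), apply (F4) to $\lambda_n(h)-h^\top\Delta_{n,\infty}$ along the subsequences above. Then $\lambda_n-\lambda_n^*\to0$ uniformly on compact sets in probability. Fix any radius. With probability tending to one, the value of $\lambda_n$ at $J_\infty^{-1}\Delta_{n,\infty}$ exceeds its values on the sphere of that radius about this point. By concavity, a maximizer exists and all maximizers lie inside the sphere. ∎

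### B.7 Proofs of Propositions 3.6 and 3.7

*Proof of Proposition 3.6.* Let $\mathcal D_i=(U_i,V_i)$ consist of independent random signs with common mean $\beta\in(-1,1)$. Use the uniform prior, and take $\beta_0=0$. Let $L_k$ be the likelihood of all the $V_i$ and all the products $U_iU_j$:

$$
L_k(\beta)\propto\prod_i(1+\beta V_i)\Big\{\prod_i(1+\beta U_i)+\prod_i(1-\beta U_i)\Big\}.
$$

The statistic of a sample determines those of its subsamples, and disjoint subsamples are independent. The quotient in Definition 3.1 is therefore the conditional likelihood of the former given the latter. Hence the family is nested. Order one localizes by Proposition 3.3(a).

Put $\xi_n=n^{-1/2}\sum_iV_i$ and $\xi_n'=n^{-1/2}\sum_iU_i$. For $k=n$, Taylor's formula gives

$$
e^{\lambda_n(h)}=e^{h\xi_n-h^2}\cosh(h\xi_n')\{1+o(1)\},
$$

uniformly for bounded $h$. The tail bound (18) uses only nesting, localization and (RC3), so it applies here. The posterior of $h$ thus approaches the law with density proportional to $e^{h\xi_n-h^2}\cosh(h\xi_n')$.

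The distance from this law to the set of normal laws is a continuous function of $(\xi_n,\xi_n')$, and it is positive when $\xi_n'\ne0$. Since $(\xi_n,\xi_n')$ converges in law to a standard bivariate normal vector, the distance has an almost surely positive limit in law. ∎

*Proof of Proposition 3.7.* Let $S=\{1,\dots,k\}$. By Lemma B.1, $\psi_k$ is the projection of $s_S$ onto $\mathcal E_k$. Therefore

$$
k\operatorname{tr}\{I_Q(\beta_0)-J_k\}=\mathbb E\|s_S-\psi_k\|^2
\le\mathbb E\Big\|s_S-\frac1{k-1}\sum_{i<j}g(\mathcal D_i,\mathcal D_j)\Big\|^2
=k\,\mathbb E\|s-\phi_g\|^2+O(1).
$$

The last equality uses (F3) and the orthogonality of its remainder to sums of functions of single observations. Divide by $k$ and let $k\to\infty$. The final assertion follows from $\mathbb E\|s-\varphi_\infty\|^2=\operatorname{tr}\{I_Q(\beta_0)-J_\infty\}$. ∎

### B.8 Proof of Theorem 4.1

Keep the covariate and censoring laws fixed. Let $\mathcal P$ consist of the laws with any $\beta\in\mathbb R^p$ and baseline $e^{b(t)}A(dt)$, where $b$ is bounded and measurable. If $A$ has infinite mass, remove the null event $\{T=\tau\}$ from the sample space. By (8), these laws have positive densities with respect to a common measure.

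*Regular submodels.* For a bounded measurable $a:(0,\tau)\to\mathbb R^p$, put

$$
r_\beta(t,x)=\exp\{\beta^\top x-(\beta-\beta_0)^\top a(t)\}.
$$

The corresponding submodel has log-density

$$
\delta\log r_\beta(T,X)-\int_{(0,T]}r_\beta(t,X)A^c(dt)-\sum_{t\le T}\log\{1+r_\beta(t,X)\Delta A(t)\}.
$$

This is continuously differentiable in $\beta$. Its score is $\int\{X-a(t)\}\,dM_\beta(t)$, where $M_\beta$ is the counting-process martingale under $Q_\beta$. Hence

$$
I_Q(\beta)=\mathbb E_{Q_\beta}\left[\frac{\delta\{X-a(T)\}\{X-a(T)\}^\top}{1+r_\beta(T,X)\Delta A(T)}\right].
$$

The integrand is continuous in $\beta$ and bounded in norm by $C(1+\|X\|^2)$. By Scheffé's lemma, the conditional law of $(T,\delta)$ given $X$ is continuous in total variation. Dominated convergence shows that $I_Q$ is finite and continuous. This proves (RC1).

Bounded functions $a$ approximate $e$ in $L^2(\rho)$. By (9), $\tilde\ell$ is a limit of submodel scores.

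*Nesting.* In a sample of size $k$, let $t_1<t_2<\cdots$ be the distinct failure times. For $l\le k$, set $t_l=\infty$ and $F(t_l)=\emptyset$ if there are fewer than $l$ of them. Let $\mathcal F_l$ be generated by the covariates, $t_l$, the labelled failures and censorings strictly before $t_l$, and $|F(t_l)|$. Let $\mathcal G_l$ additionally reveal $F(t_l)$.

Fix the covariates and the history before $t$, with risk set $R$. By (8), the subjects in $R$ contribute

$$
A(dt)\,\Delta A(t)^{|F|-1}\prod_{i\in R}\big\{\bar F_{X_i}(t)\Pr(C_i^*\ge t\mid X_i)\big\}\prod_{i\in F}r(X_i)
$$

to the joint law of that history, $t_l\in dt$ and $F(t_l)=F$. Here $0^0=1$. Given $|F|$, only the last product depends on $F$. The same calculation holds for every member of $\mathcal P$. Thus the conditional probability of $F(t_l)$ given $\mathcal F_l$ is the corresponding factor in (6).

For disjoint subsamples $S_1,\dots,S_d$, let $\mathcal G_l'$ be generated by $\mathcal F_l$, the counts $|F(t_l)\cap S_b|$, and the set $F(t_l)\setminus\bigcup_bS_b$. Given $\mathcal G_l'$, the sets $F(t_l)\cap S_b$ are independent, with the probabilities appearing in $L_{S_b}$. Therefore $L_S/\prod_bL_{S_b}$ is the partial likelihood for the pairs $(\mathcal F_l,\mathcal G_l')$. This proves (RC2).

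*Pairwise estimating functions.* Write $r_i=r(X_i)$. Let $B$ be a ball in $\mathbb R^p$, and put

$$
z_B(t)=\mathbb E[\mathbf 1_B(X)\kappa(t,X)],\qquad
e_B(t)=\mathbb E[X\mathbf 1_B(X)\kappa(t,X)]/z_B(t),
$$

with $0/0=0$. For $\varepsilon>0$, define

$$
\omega(t)=\frac{(X_1-X_2)\mathbf 1_B(X_1)\mathbf 1_B(X_2)\mathbf 1\{z_B(t)\ge\varepsilon\}}
{z_B(t)\{1+r_1\Delta A(t)\}\{1+r_2\Delta A(t)\}}
$$

and

$$
g=\int\omega(t)Y_1(t)Y_2(t)\big[r_2\{1-\Delta N_2(t)\}\,dN_1(t)-r_1\{1-\Delta N_1(t)\}\,dN_2(t)\big].
$$

The kernel $g$ is bounded and symmetric. In any larger sample, its increment at $t_l$ is $\mathcal G_l$-measurable. Given $\mathcal F_l$, with both subjects at risk, the two outcomes in which exactly one of them fails have probabilities in the ratio $r_1:r_2$. The increment therefore has conditional mean zero, so $g$ is a pairwise estimating function.

Given $X_2$, subject 2 is at risk without failing at $t$ with probability $y(t\mid X_2)/\{1+r_2\Delta A(t)\}$. Its failure measure is this quantity times $r_2A(dt)$. Moreover,

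$$
dN_1-r_1Y_1(1-\Delta N_1)\,dA=(1+r_1\Delta A)\,dM_1.
$$

Integrating out subject 2 consequently gives

$$
\phi_g=\int\mathbf 1_B(X_1)\mathbf 1\{z_B(t)\ge\varepsilon\}\{X_1-e_B(t)\}\,dM_1(t).
$$

As $\varepsilon\downarrow0$, the integrand tends to $\mathbf 1_B(x)\{x-e_B(t)\}$ in $L^2(\rho)$. As $B\uparrow\mathbb R^p$, we have $e_B(t)\to e(t)$ for $\rho$-almost every $t$. Jensen's inequality gives

$$
\rho(B\mid t)\,\|e_B(t)-e(t)\|^2\le\int\|x-e(t)\|^2\rho(dx\mid t),
$$

and the right side is integrable. Hence $\mathbf 1_B(x)\{x-e_B(t)\}\to x-e(t)$ in $L^2(\rho)$. By (9), $\tilde\ell$ is a limit of projections $\phi_g$. Proposition 3.7 now proves efficiency.

*Localization.* Suppose that $v^\top J_2v=0$. Then $v^\top(X_1-X_2)=0$ almost surely on the event that one subject fails while the other is at risk and does not fail. Hence $v^\top g=0$ for all the kernels above, so $v^\top\tilde\ell=0$ and $v=0$. Therefore $J_k\succeq J_2\succ0$ for $k\ge2$. The logarithm of (6) is concave, so Proposition 3.3(a) and Theorem 3.5(iii) apply. ∎

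### B.9 Proofs of Corollaries 5.1 and 5.2

*Proof of Corollary 5.1.* Let $\mathcal P$ consist of the laws whose density with respect to $P_0$ is proportional to $\exp\{(\beta-\beta_0)^\top\chi+a(y)+b(x)\}$, with $a,b$ bounded. For bounded vector-valued $a,b$, the exponential family with statistic $\chi-a-b$ is a regular submodel near $\beta_0$. The scores of these submodels approximate $\tilde\ell$.

For a group of permutations of the responses, consider the $\sigma$-field of invariant events. Conditioning on it weights the rearrangements in proportion to $\exp\{\beta^\top\sum_i\chi(Y_{\sigma(i)},X_i)\}$. The full group gives the conditional likelihood $L_S$. The subgroup acting within the $S_b$ gives $\prod_bL_{S_b}$. Their quotient is the conditional likelihood of the subgroup's $\sigma$-field given that of the full group. Hence the family is nested.

For scalar $f\in L^2(P_0)$, let $g_f$ be $f(\mathcal D_1)+f(\mathcal D_2)$ minus its conditional expectation given the events invariant under exchanging $Y_1$ and $Y_2$. Explicitly,

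$$
g_f=\{1-L_2(\beta_0)\}\{f(Y_1,X_1)+f(Y_2,X_2)-f(Y_2,X_1)-f(Y_1,X_2)\}.
$$

This kernel is symmetric and square-integrable. It is orthogonal to every permutation-invariant function of a larger sample, so it lies in each $\mathcal E_k$.

Suppose that $f$ is orthogonal to the projections of all these kernels. Then $0=\mathbb E[f\phi_{g_f}]=\mathbb E[g_f^2]/2$. Since $P_0$ is equivalent to $\mu\otimes\nu$, Fubini's theorem gives $f=a(y)+b(x)$ almost everywhere, for finite measurable $a,b$. Let $[\,\cdot\,]_c$ denote clipping to $[-c,c]$. The functions $[a]_c-[-b]_c$ converge to $f$ and are dominated in absolute value by $|f|$. Thus $f\in\mathcal T$.

The closure of the linear space of projections therefore contains $\mathcal T^\perp$, and hence each component of $\tilde\ell$. Proposition 3.7 proves efficiency.

Finally, $v^\top\psi_2=g_{v^\top\chi}$. If this vanishes, then $v^\top\chi\in\mathcal T$, so $v^\top\tilde\ell=0$ and $v=0$. Thus $J_2\succ0$. Each $\log L_k$ is concave, which completes the proof. ∎

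*Proof of Corollary 5.2.* Take $\mathcal P=(Q_\beta)$. An array that has probability zero for one $\beta$ has probability zero for all, and we set $L_k=1$ on such arrays. The remaining probabilities are positive. They are continuously differentiable because $\sqrt{q_\beta}$ is continuously differentiable in $L^2$.

The array on $S$ determines the independent arrays on disjoint subsamples. The quotient in Definition 3.1 is its conditional likelihood given those arrays, so (RC2) holds. Almost every $Q_{\beta_0}$ is typical, and Proposition 3.3(b) gives localization on $\mathcal B_0$. Theorem 3.5 applies. ∎

### B.10 Derivation of Equation (7)

A risk set of size $i$ has expected covariate variance $1-1/i$. Summing over the failures gives $kJ_k=\sum_{i\le k}(1-1/i)$.

Write $\mathsf h_i=\sum_{j\le i}1/j$, and let $N_i^+$ be the number of subjects who outlive subject $i$. Then

$$
\psi_k=\sum_i(X_i-\mathbb EX)(1-\mathsf h_k+\mathsf h_{N_i^+}).
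$$

Let $U$ be the uniform probability transform of $T_1$. Given $U$, the count $N_1^+$ is binomial with parameters $k-1$ and $1-U$. The identity $\mathsf h_i=\int_0^1(1-z^i)(1-z)^{-1}dz$ gives $\mathbb E[\mathsf h_{N_1^+}\mid U]=\sum_{i=1}^{k-1}(1-U^i)/i$. Therefore

$$
\varphi_k=(X_1-\mathbb EX)\Big(1-\frac1k-\sum_{i=1}^{k-1}\frac{U^i}i\Big).
$$

The formula for $K_k$ follows from $\operatorname{Cov}(U^i,U^j)=ij/\{(i+1)(j+1)(i+j+1)\}$. ∎
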